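# A spanning-tree threshold for consensus of single integrators under white noise in the singular limit of a reciprocal protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-integrator agents in $\mathbb R^N$ on a connected undirected graph, each driven by independent additive white noise of intensity $\sigma$. The agents use the regularized reciprocal protocol of Chen, Wang and Wang, with a floor placed under its adaptive gains. Consensus is understood in the limit of vanishing regularization. It is shown that, from every initial state, consensus is reached in finite time and never lost if and only if the floor times the strength of the graph is at least $N\sigma^2/2$. The strength is the fractional spanning-tree packing number. If in addition the adaptation is fast enough relative to the leakage of the gains, the mean consensus time has an explicit bound independent of the initial state. For constant gains and a start at consensus, the normalized disagreement converges to a squared Bessel process, whose dimension is a maximum over partitions of the agents. The main tool is a Lyapunov function that remains effective when groups of agents collide.

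**Keywords:** Multi-agent system; fixed-time consensus; additive noise; spanning-tree packing; squared Bessel process

## 1. Introduction

Speed and noise rejection are two basic requirements on a consensus protocol. For linear protocols, both are described by the Laplacian spectrum. The algebraic connectivity sets the speed (Olfati-Saber and Murray, 2004), and additive white noise leaves a steady disagreement determined by the nonzero eigenvalues (Xiao et al., 2007; Bamieh et al., 2012).

Nonlinear protocols improve the speed. Finite-time consensus was obtained with sign functions by Cortés (2006) and with fractional powers by Wang and Xiao (2010). Following Polyakov (2012), Zuo and Tie (2014) bounded the consensus time independently of the initial state; Zuo et al. (2026) survey the later work. Stochastic versions, such as that of Sun et al. (2019), rest on a stability theory in which the noise vanishes at the equilibrium (Yin et al., 2011). Additive noise does not vanish there, and it destroys the consensus produced by these couplings.

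Chen et al. (2021) proposed a different protocol, in which neighbours attract each other with a force equal to an adaptive gain *divided by* their distance. They remove the singularity with a small parameter $\gamma$, and they add a sliding-mode layer to reject disturbances with a known bound. Their Lyapunov computation applies as long as no two neighbours coincide. A reciprocal force, however, scales exactly like Brownian motion. This raises the question studied here: **as $\gamma\to0$, can the singularity itself hold a network in exact consensus against white noise, and on which graphs?**

The closest results concern Keller–Segel particles, which correspond to the complete graph with equal constant gains in the plane. Their disagreement is a squared Bessel process, and sufficiently large clusters are inseparable (Cattiaux and Pédèches, 2016; Fournier and Jourdain, 2017). Fournier and Tardy (2021) and Tardy (2026) analyse this system until the first inseparable cluster appears. For arbitrary couplings on the sphere, Andreasson and Svensson (2025) show that the equilibrium measure first collapses at a temperature determined by the densest subgraph. Consensus on a general graph requires the *last* collapse, so the dynamics must be controlled after some clusters have formed.

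We place a floor $b\ge0$ under the gains and study the limit $\gamma\to0$ on connected undirected graphs. The contributions are as follows.

- An exact threshold is found (Theorems 2 and 5). Consensus is reached and kept from every initial state if and only if $b\operatorname{str}(\mathscr G)\ge N\sigma^2/2$, where $\operatorname{str}$ is the strength of the graph. For unit weights and an integer $m\ge1$, the floor $N\sigma^2/(2m)$ therefore works exactly on the graphs with $m$ edge-disjoint spanning trees.
- At and above the threshold, sufficiently fast adaptation gives a mean consensus time bounded independently of the initial state (Theorem 3).
- For arbitrary constant gains and a start at consensus, the limiting law of the disagreement is identified (Theorem 4). This includes the regime in which some agents stay together while the network disperses.

**Notations:** $\mathscr G$ is a connected undirected graph on $n\ge2$ nodes, with weights $a_{ij}=a_{ji}\ge0$, least nonzero weight $\kappa$, and algebraic connectivity $\lambda_2$. We write $r_{ij}=|x_i-x_j|$. For symmetric nonnegative weights $k$, put $|k|=\sum_{i<j}k_{ij}$. For a partition $P$ of the nodes, $|P|$ is the number of blocks and $k(P)$ is the sum of $k_{ij}$ over pairs $i<j$ in different blocks. A smooth function $\chi:[0,\infty)\to[0,1]$ is fixed, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Positive constants $c,C$ may change from line to line and never depend on $\gamma$.

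## 2. Problem Formulation

The agents obey

$$
dx_i=u_i\,dt+\sigma\,dB_i,\qquad x_i\in\mathbb R^N,\quad i=1,\dots,n, \tag{1}
$$

where $\sigma>0$, the $B_i$ are independent standard Brownian motions, and $x(0)$ is deterministic. The protocol is

$$
\begin{cases}
u_i=\displaystyle\sum_j k_{ij}\frac{x_j-x_i}{r_{ij}^2+\gamma},& k_{ij}=a_{ij}\max\{b,\theta_i+\theta_j\},\\[2mm]
\dot\theta_i=-\lambda\theta_i+\rho E_i,& E_i=\displaystyle\sum_j a_{ij}r_{ij}^2,
\end{cases} \tag{2}
$$

with $\theta_i(0)=0$, $\gamma>0$ and $b,\lambda,\rho\ge0$. For $b=0$ and $N=1$, this is the regularized average consensus protocol of Chen et al. (2021).

The inputs sum to zero, so the average is $\bar x(t)=\bar x(0)+\frac\sigma n\sum_iB_i(t)$. It remains to study the disagreement

$$
V(x)=\frac12\sum_i|x_i-\bar x|^2,\qquad V^\gamma(t)=V(x(t)),\qquad V_0=V(x(0)).
$$

For given gains, the generator of $x$ is

$$
\mathcal L_kf=\frac{\sigma^2}{2}\Delta f-\sum_{i<j}k_{ij}\frac{(x_i-x_j)\cdot(\nabla_if-\nabla_jf)}{r_{ij}^2+\gamma}. \tag{3}
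$$

Hence $dV^\gamma=\mathcal L_kV\,dt+dM$, where $M$ is a local martingale and

$$
\mathcal L_kV=\frac{N\sigma^2}{2}(n-1)-\sum_{i<j}k_{ij}\frac{r_{ij}^2}{r_{ij}^2+\gamma},\qquad d\langle M\rangle=2\sigma^2V^\gamma dt. \tag{4}
$$

No locally integrable input can keep $x_i=x_j$ on an interval, because $x_i-x_j$ has nonzero quadratic variation. Exact consensus is therefore defined through a limit, much as an ideal sliding mode is obtained from a shrinking boundary layer.

**Definition 1.** An *ideal disagreement* $\mathsf V$ is a limit in law of $V^\gamma$ in $C[0,\infty)$, along a sequence $\gamma\to0$, with all other data fixed. Its *consensus time* is $T=\inf\{t\ge0:\mathsf V(t)=0\}$. Protocol (2) achieves *finite-time consensus* if, for every initial state and every ideal disagreement, almost surely

$$
T<\infty\qquad\text{and}\qquad \mathsf V(t)=0\ \text{ for all }t\ge T.
$$

It achieves *fixed-time consensus* if, moreover, $\mathbb ET$ is bounded by a constant independent of the initial state and of the sequence.

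**Definition 2.** The *strength* of $\mathscr G$ (Cunningham, 1985) and the *critical floor* are

$$
\operatorname{str}(\mathscr G)=\min_{|P|\ge2}\frac{a(P)}{|P|-1},\qquad b_*=\frac{N\sigma^2}{2\operatorname{str}(\mathscr G)}.
$$

Connectedness gives $\operatorname{str}(\mathscr G)\ge\kappa$. For unit weights, $\mathscr G$ has $m$ edge-disjoint spanning trees if and only if $\operatorname{str}(\mathscr G)\ge m$ (Tutte, 1961; Nash-Williams, 1961).

**Lemma 1.** *System (1)–(2) has a unique global solution. For each $t_1$, the quantity $\mathbb E\sup_{t\le t_1}V^\gamma(t)^2$ is bounded uniformly in $\gamma$, and the family $V^\gamma$ is tight. The same holds for arbitrary constant gains $k_{ij}=k_{ji}\ge0$.*

*Proof.* The coefficients are locally Lipschitz, and (4) gives $0\le V^\gamma(t)\le V_0+Ct+M(t)$. Localization and the inequalities of Doob and Gronwall give the moment bound. Since $E_i\le CV$,

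$$
0\le\theta_i(t)\le Ct\sup_{s\le t}V^\gamma(s), \tag{5}
$$

so there is no explosion. On $[0,t_1]$, the drift in (4) is at most $C(1+\sup V^\gamma)$ in absolute value. The Burkholder–Davis–Gundy inequality gives $\mathbb E|M(t)-M(s)|^4\le C|t-s|^2$. Tightness follows from Kolmogorov's criterion. ∎

## 3. A multiscale Lyapunov function

An edge stops contributing to (4) when its endpoints coincide, while the noise term stays at its full value. Thus $V$ does not record that a tight cluster moves like a single agent. We correct it by subtracting the variance inside the clusters, averaged over many length scales.

Define the *deficiency* of a partition by

$$
d_k(P)=\frac{N\sigma^2}{2}(|P|-1)-k(P).
$$

For $R>0$, link any two agents with $r_{ij}\le R$, whether or not they are neighbours in $\mathscr G$. Let $P_R(x)$ be the partition into the resulting connected components. For $r>\sqrt\gamma$, set

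$$
\Lambda=\log\frac r{\sqrt\gamma},\qquad \Phi(x)=\frac1\Lambda\int_{\sqrt\gamma}^{r}d_k(P_R(x))\,\frac{dR}R. \tag{6}
$$

**Theorem 1.** *There is a smooth translation-invariant function $W$, depending on $\gamma$ and $r$ but not on the gains, such that for all $x$ and all symmetric $k\ge0$,*

$$
0\le W\le\frac{Cr^2}\Lambda,\qquad|\nabla W|\le\frac{Cr}\Lambda,\qquad
|\mathcal L_k(V-W)-\Phi|\le\frac{C(\sigma^2+|k|)}\Lambda .
$$

*Here $C$ depends only on $n$ and $N$.*

*Proof.* With the inner sums running over all $j$, including $j=i$, define

$$
w(x)=\frac14\sum_i\frac{\sum_j\chi(r_{ij})r_{ij}^2}{\sum_j\chi(r_{ij})},\qquad w_R(x)=R^2w(x/R),\qquad W=\frac1\Lambda\int_{\sqrt\gamma}^rw_R\,\frac{dR}R .
$$

The denominators are at least $1$, so $w$ is smooth and bounded, with bounded derivatives. Therefore

$$
0\le w_R\le CR^2,\qquad |\nabla w_R|\le CR,\qquad |\nabla^2w_R|\le C.
$$

Integration gives the two bounds on $W$.

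Let $x'$ be $x$ with agents $i$ and $j$ exchanged. Since $w_R$ is symmetric, $\nabla_iw_R(x)=\nabla_jw_R(x')$. Also $|x-x'|=\sqrt2\,r_{ij}$. It follows that

$$
|\nabla_iw_R-\nabla_jw_R|\le C\min\{r_{ij},R\}. \tag{7}
$$

By (3) and (7), for every $R$,

$$
|\mathcal L_k(V-w_R)-d_k(P_R)|\le C(\sigma^2+|k|). \tag{8}
$$

Now fix $x$, and call $R\ge\sqrt\gamma$ *regular* if no distance $r_{ij}$ lies in $[R,nR]$. The other scales have $dR/R$-measure at most $\binom n2\log n$.

Let $R$ be regular. Two agents in one block of $P_R$ are within $(n-1)R$ of each other, and hence at distance less than $R$. Two agents in different blocks are more than $R$ apart, and hence more than $nR\ge2R$ apart. So in a neighbourhood of $x$,

$$
w_R=\sum_{S\in P_R}\frac1{4|S|}\sum_{i,j\in S}r_{ij}^2=\frac12\sum_{S\in P_R}\sum_{i\in S}|x_i-\bar x_S|^2,
$$

where $\bar x_S$ is the mean of the block $S$. Consequently $\Delta(V-w_R)=N(|P_R|-1)$, and pairs within a block contribute nothing to (3) for $f=V-w_R$. By (7) and $\gamma\le R^2$, a pair in different blocks contributes $-k_{ij}(1+O(R/r_{ij}))$. Thus

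$$
|\mathcal L_k(V-w_R)-d_k(P_R)|\le C\sum_{i<j:\ r_{ij}>R}k_{ij}\frac R{r_{ij}}. \tag{9}
$$

The integral of the right side against $dR/R$ is at most $C|k|$. Integrate (9) over the regular scales and (8) over the others, and divide by $\Lambda$. ∎

**Remark 1.** The construction has two relevant features.

- The estimate is pointwise in $k$, so it applies to random and time-varying gains.
- Symmetry is what cancels the singular force in (7). Symmetrized local second moments play a similar role for the Keller–Segel equation (Senba and Suzuki, 2001). The average over scales makes the remaining error small.

Unless stated otherwise, we take $\gamma<1$ and $r=\gamma^{1/4}$, so that $\Lambda=\frac14\log(1/\gamma)$. The value of (6) along the solution is denoted by $\Phi^\gamma(t)$.

**Lemma 2.** *Fix $t_1$ and $v_0<v_1$. Let $U(t,v,\theta)$ be smooth for $0\le t\le t_1$, $v>v_0$ and $\theta\ge0$, with bounded derivatives of orders one to three. Let $\tau_1\le\tau_2\le t_1$ be stopping times, possibly depending on $\gamma$, such that $V^\gamma\ge v_1$ on $[\tau_1,\tau_2]$. Then, as $\gamma\to0$,*

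$$
\mathbb E\,U(t,V^\gamma,\theta)\Big|_{\tau_1}^{\tau_2}
=\mathbb E\int_{\tau_1}^{\tau_2}\Big(U_t+U_v\Phi^\gamma+\sigma^2V^\gamma U_{vv}+\sum_iU_{\theta_i}\dot\theta_i\Big)dt+o(1). \tag{10}
$$

*Proof.* For small $\gamma$ we have $W<v_1-v_0$, so Itô's formula applies to $U(t,V-W,\theta)$. The stochastic integral has mean zero by Lemma 1. Now replace $\mathcal L_k(V-W)$ by $\Phi^\gamma$, replace $|\nabla(V-W)|^2$ by $|\nabla V|^2=2V$, and replace $V-W$ by $V$ in the arguments of $U$ and its derivatives. By Theorem 1 and (5), the total error is at most $C(1+\sup_{t\le t_1}V^\gamma)/\Lambda$. Its mean tends to zero. ∎

## 4. Finite-time consensus at and above the threshold

**Theorem 2.** *If $b\ge b_*$, then protocol (2) achieves finite-time consensus for all $\lambda,\rho\ge0$. Moreover, for every $t>0$,*

$$
\mathbb P(T>t)\le1-\exp\Big(-\frac{V_0}{\sigma^2t}\Big). \tag{11}
$$

*Proof.* Since $k_{ij}\ge b_*a_{ij}$, Definition 2 gives $d_k(P)\le0$ for every $P$. Hence $\Phi^\gamma\le0$.

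We first show that consensus is never lost. Fix $t_1$ and $0<\delta<\eta$. Let $\tau_1$ be the first time that $V^\gamma\le\delta$, and let $\tau_2$ be the first later time that $V^\gamma\ge\eta$, both truncated at $t_1$. Lemma 2 with $U=v$ gives

$$
\mathbb E[V^\gamma(\tau_2)-V^\gamma(\tau_1)]\le o(1).
$$

Let $O$ be the open set of paths $v$ such that $v(s)<\delta$ and $v(t)>\eta$ for some $s<t\le t_1$. The increment above is at least $\eta\mathbf 1_{\{V^\gamma\in O\}}-\delta$. By the portmanteau theorem, $\mathbb P(\mathsf V\in O)\le\delta/\eta$. Let $\delta\to0$, and then let $\eta\to0$ and $t_1\to\infty$. This shows that $\mathsf V$ stays at zero once it gets there.

Next fix $\varepsilon>0$ and take

$$
U(t,v)=1-\exp\Big(-\frac v{\sigma^2(t_1-t)+\varepsilon}\Big).
$$

Then $U_v\ge0$ and $U_t+\sigma^2vU_{vv}=0$. Apply Lemma 2 on $[0,t_1]$ with $v_0=-1$ and $v_1=0$, and pass to the limit. We obtain

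$$
\mathbb E\big[1-e^{-\mathsf V(t_1)/\varepsilon}\big]\le1-e^{-V_0/(\sigma^2t_1+\varepsilon)}.
$$

Letting $\varepsilon\to0$ proves (11), and hence $T<\infty$ almost surely. ∎

**Remark 2.** Two consequences are worth noting.

- The floor $b=N\sigma^2/(2\kappa)$ works on every connected graph with nonzero weights at least $\kappa$, whatever its size.
- For the implemented protocol, the theorem gives, for all $\varepsilon>0$ and $0<t_1<t_2$,
$$
\limsup_{\gamma\to0}\mathbb P\Big(\sup_{[t_1,t_2]}V^\gamma\ge\varepsilon\Big)\le1-e^{-V_0/(\sigma^2t_1)}.
$$
The price is an edge force that can reach $k_{ij}/(2\sqrt\gamma)$.

## 5. Fixed-time consensus

The bound (11) deteriorates as $V_0$ grows. The adaptive gains remove this dependence. Put

$$
\omega=2\sqrt{\kappa\rho\lambda_2},\qquad\mu=\omega-\frac{n\lambda}2 .
$$

**Theorem 3.** *If $b\ge b_*$ and $\rho>n^2\lambda^2/(16\kappa\lambda_2)$, then protocol (2) achieves fixed-time consensus, with*

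$$
\mathbb ET\le\frac{n\pi}\mu+\frac{2N\omega}{\mu^2}. \tag{12}
$$

*Proof.* The assumption on $\rho$ says that $\mu>0$. By Theorem 2, only (12) needs proof, and we may assume $V_0>0$. Fix $0<\delta<V_0$ and consider states with $V\ge\delta$.

Set $p_i=E_i/\sum_jE_j$ if agent $i$ has a neighbour at distance greater than $n\gamma^{1/4}$, and $p_i=0$ otherwise. In the second case $E_i\le C\sqrt\gamma$. Since $\sum_jE_j\ge4\lambda_2V$,

$$
E_i\ge4\lambda_2Vp_i,\qquad 1-C\sqrt\gamma/\delta\le\sum_ip_i\le1. \tag{13}
$$

An edge $ij$ longer than $n\gamma^{1/4}$ joins different blocks of $P_R$ for every $R\le\gamma^{1/4}$. Its gain exceeds $b_*a_{ij}$ by at least $\kappa(\theta_i-b_*)^+$. Hence, for each $i$,

$$
\Phi^\gamma\le-\kappa p_i(\theta_i-b_*)^+=-\kappa p_i\theta_i+\kappa p_i\min\{\theta_i,b_*\}. \tag{14}
$$

Define

$$
z_i=\frac{\kappa\theta_i}{\omega v},\qquad U_i(v,\theta)=\frac\pi2-\arctan z_i .
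$$

Each $U_i$ takes values in $[0,\pi/2]$ and is concave in $v>0$, with

$$
\partial_vU_i=\frac{z_i}{v(1+z_i^2)},\qquad\partial_{\theta_i}U_i=-\frac\kappa{\omega v(1+z_i^2)}.
$$

We have $z/(1+z^2)\le\frac12$ and $\kappa b_*\le N\sigma^2/2$. So at $v=V$, (13) and (14) give

$$
\partial_{\theta_i}U_i\,\dot\theta_i\le\frac\lambda2-\frac{\omega p_i}{1+z_i^2},\qquad
\partial_vU_i\,\Phi^\gamma\le-\frac{\omega p_iz_i^2}{1+z_i^2}+p_i\min\Big\{\omega,\frac{N\sigma^2}{4V}\Big\}.
$$

Summing over $i$, the integrand in (10) for $\sum_iU_i$ is at most

$$
-\mu+\min\Big\{\omega,\frac{N\sigma^2}{4V}\Big\}+\frac{C\sqrt\gamma}\delta . \tag{15}
$$

The middle term is at most $\mu/2$ when $V\ge v_*:=N\sigma^2/(2\mu)$. For smaller $V$ we use the noise itself. Let

$$
g(v)=\frac\omega{\sigma^2}\int_0^\infty\min\{v,s\}\,\chi(s/v_*)\,\frac{ds}s .
$$

Then $0\le g\le N\omega/\mu$, $g'\ge0$ and $\sigma^2vg''=-\omega\chi(v/v_*)$. This last quantity is nonpositive and equals $-\omega$ for $v\le v_*$. Since $\Phi^\gamma\le0$, the integrand in (10) for $U=g+\sum_iU_i$ is at most $-\mu/2+C\sqrt\gamma/\delta$ whenever $V\ge\delta$.

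The function $U$ has bounded derivatives for $v>\delta/2$. Let $\tau_\delta(v)$ be the first time that a path $v$ enters $[0,\delta]$. Lemma 2 yields

$$
\frac\mu2\,\mathbb E[\tau_\delta(V^\gamma)\wedge t_1]\le\frac{n\pi}2+\frac{N\omega}\mu+o(1).
$$

The functional $\tau_\delta$ is lower semicontinuous, so the bound passes to $\mathsf V$. Let $t_1\to\infty$ and $\delta\to0$. Since $\tau_\delta(\mathsf V)\uparrow T$, (12) follows. ∎

**Remark 3.** Theorem 3 relates to the deterministic theory as follows.

- The angle $\arctan z_i$ is the phase of the oscillator that Chen et al. (2021) use to obtain fixed-time convergence. Here each agent has its own phase, because an agent that has merged with all its neighbours no longer helps to decrease the disagreement.
- If $\sigma=b=0$, the first part of the proof of Theorem 2 is unchanged, and (15) holds without its middle term. For $\mu>0$ this gives $T\le n\pi/(2\mu)$ for their protocol as $\gamma\to0$, with collisions taken into account.

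## 6. Loss of consensus below the threshold

Theorem 1 bounds the growth of the disagreement by the largest deficiency. We now show that this bound is attained for constant gains and a start at consensus. Let $H=\{x:\sum_ix_i=0\}$.

We need a Poincaré inequality that is uniform in the regularization. Boutiah et al. (2026) prove one of this kind for the attractive logarithmic gas. Since arbitrary pair couplings are needed here, we include a proof. It uses Gaussian mixtures with a log-concave mixing law, an idea found in Brydges and Spencer (2012). It also uses the inequality of Brascamp and Lieb (1976): under a smooth probability density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$, every bounded $C^1$ function $h$ satisfies

$$
\operatorname{Var}h\le\mathbb E\langle(\nabla^2\Psi)^{-1}\nabla h,\nabla h\rangle .
$$

**Lemma 3.** *Let $s,\gamma>0$ and $k_{ij}\ge0$. Let $\nu$ be the probability density on $H$ proportional to $e^{-|x|^2/(2s)}\prod_{i<j}(\gamma+r_{ij}^2)^{-k_{ij}/2}$. Then $\operatorname{Var}_\nu f\le s\int|\nabla f|^2\nu$ for all $f\in H^1(\nu)$.*

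*Proof.* By scaling and density, assume that $s=1$ and that $f$ is smooth with compact support. Index the pairs with positive gain by $l$, and write $r_l^2=\langle x,L_lx\rangle$ with $L_l\succeq0$. The gamma integral gives

$$
(\gamma+r_l^2)^{-k_l/2}=c_l\int_{\mathbb R}\exp\Big(\tfrac12k_l\zeta_l-\tfrac12e^{\zeta_l}(\gamma+r_l^2)\Big)d\zeta_l .
$$

So $\nu$ is the $x$-marginal of a pair $(x,\zeta)$. Given $\zeta$, the vector $x$ is centred Gaussian with covariance $\Sigma=(I+\sum_le^{\zeta_l}L_l)^{-1}\preceq I$. The density of $\zeta$ is $e^{-\Psi}$, where

$$
\Psi=-\tfrac12\log\det\Sigma+\tfrac12\sum_l(\gamma e^{\zeta_l}-k_l\zeta_l)+\text{const}.
$$

Write $\mathbb E_\zeta$ for conditional expectation and put $h(\zeta)=\mathbb E_\zeta f$.

For a direction $\xi\ne0$, let $A_1=\sum_l\xi_le^{\zeta_l}L_l$ and $A_2=\sum_l\xi_l^2e^{\zeta_l}L_l$. Expanding the product shows that

$$
0\preceq\sum_le^{\zeta_l}(\xi_lI-\Sigma A_1)^{\mathsf T}L_l(\xi_lI-\Sigma A_1)=A_2-A_1\Sigma A_1-A_1\Sigma^2A_1 .
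$$

Therefore

$$
\partial_\xi^2\Psi>\tfrac12\operatorname{tr}(\Sigma A_2-\Sigma A_1\Sigma A_1)\ge\tfrac12\operatorname{tr}(\Sigma A_1\Sigma^2A_1)=\tfrac12\mathbb E_\zeta|\Sigma A_1x|^2 .
$$

Gaussian integration by parts gives

$$
\partial_\xi h=-\tfrac12\operatorname{Cov}_\zeta(f,\langle x,A_1x\rangle)=-\tfrac12\mathbb E_\zeta\langle\nabla f,\Sigma A_1x\rangle .
$$

Hence $(\partial_\xi h)^2\le\frac12\mathbb E_\zeta|\nabla f|^2\,\partial_\xi^2\Psi$ for every $\xi$. The Brascamp–Lieb inequality now gives $\operatorname{Var}h\le\frac12\mathbb E|\nabla f|^2$.

Finally, $\operatorname{Var}f=\mathbb E\operatorname{Var}_\zeta f+\operatorname{Var}h$. If $f$ is odd, then $h=0$ and $\operatorname{Var}_\zeta f\le\mathbb E_\zeta|\nabla f|^2$. If $f$ is even, its Hermite expansion has no linear term, so $\operatorname{Var}_\zeta f\le\frac12\mathbb E_\zeta|\nabla f|^2$. The claim holds in both cases. Since $\nu$ is even, both sides of the claim split into the contributions of the odd and even parts of $f$. ∎

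The squared Bessel process of dimension $D\ge0$ is the nonnegative solution of $dY=D\,dt+2\sqrt Y\,dB$, which is unique in law. If $Y(0)=0$ and $D>0$, then $Y(t)>0$ almost surely for each $t>0$ (Revuz and Yor, 1999, Chapter XI).

**Theorem 4.** *Replace the gains in (2) by constants $k_{ij}=k_{ji}\ge0$, and let $V_0=0$. As $\gamma\to0$, the process $2V^\gamma/\sigma^2$ converges in law to the squared Bessel process started at $0$ with dimension*

$$
D=\max_P\Big\{N(|P|-1)-\frac2{\sigma^2}k(P)\Big\}. \tag{16}
$$

*The maximum includes the partition with one block, so $D\ge0$.*

*Proof.* By a time change, assume $\sigma^2=2$, so that $D=\max_Pd_k(P)$. Let $X$ be the process $x-\bar x$ for $\gamma=1$. It starts at $0$, and its generator on $H$ is

$$
\mathcal L=\Delta+\nabla\log m\cdot\nabla,\qquad m=\prod_{i<j}(1+r_{ij}^2)^{-k_{ij}/2}.
$$

For general $\gamma$, the process $x-\bar x$ has the law of $\sqrt\gamma\,X(\cdot/\gamma)$. We therefore study $X(t)$ as $t\to\infty$.

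For $t\ge e^2$, let $\Phi_t$ and $W_t$ be the functions of Theorem 1 with $\gamma=1$ and $r=\sqrt t$. Thus $\Lambda=\log\sqrt t\ge1$. Let $q_t$ be the density of $X(t)$, and put

$$
m_t=m\,e^{-|x|^2/(4t)},\qquad Z_t=\int_Hm_t,\qquad\nu_t=\frac{m_t}{Z_t},\qquad\alpha(t)=\int_H\Phi_tq_t .
$$

The first three steps prove that $\alpha(t)\to D$. Their constants do not depend on $t$.

*Step 1: two volume estimates.* We claim that

$$
Z_t\ge c\,e^{D\Lambda},\qquad\int_He^{-\Lambda\Phi_t}m_t\le C\Lambda^{n-1}. \tag{17}
$$

Take a maximizing partition $P$ and choose a representative in each block. Consider the configurations in which each agent is within $1$ of its representative, and each representative is within $\sqrt t$ of the first representative. They have volume at least $ct^{N(|P|-1)/2}$, and on them $m_t\ge ct^{-k(P)/2}$. This gives the first estimate.

The second is a sector argument of the kind used in power counting (Hepp, 1966). Put $\ell(y)=\min\{\max\{|y|,1\},\sqrt t\}$ and $\ell_{ij}=\ell(x_i-x_j)$. Let $\mathcal T$ be a minimum spanning tree of the complete graph with lengths $r_{ij}$. Then $|P_R|-1$ is the number of edges of $\mathcal T$ longer than $R$. Moreover, every pair separated by $P_R$ has $r_{ij}>R$. Integration over $R$ gives

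$$
\Lambda\Phi_t\ge N\sum_{ij\in\mathcal T}\log\ell_{ij}-\sum_{i<j}k_{ij}\log\ell_{ij}.
$$

Since $m\le\prod_{i<j}\ell_{ij}^{-k_{ij}}$, we get $e^{-\Lambda\Phi_t}m\le\prod_{ij\in\mathcal T}\ell_{ij}^{-N}$. Bound this product by the sum of such products over all trees. For each tree, the $n-1$ edge differences are linear coordinates on $H$, and

$$
\int_{\mathbb R^N}\ell(y)^{-N}e^{-c|y|^2/t}dy\le C\Lambda .
$$

This proves (17). By Jensen's inequality, for both $q=q_t$ and $q=\nu_t$,

$$
\int q\log\frac{m_t}q\le\Lambda\int\Phi_tq+\log(C\Lambda^{n-1}). \tag{18}
$$

For $q=\nu_t$ the left side is $\log Z_t$. Hence $\int\Phi_t\nu_t\ge D-o(1)$.

*Step 2: comparison of $q_t$ with $\nu_t$.* Let

$$
J(t)=2t\int\Big|\nabla\log\frac{q_t}{\nu_t}\Big|^2q_t .
$$

Use the Cauchy–Schwarz inequality, and then Lemma 3 with $s=2t$ and $f=\sqrt{q_t/\nu_t}$. This gives

$$
\|q_t-\nu_t\|_1^2\le4\Big(1-\Big(\int\sqrt{q_t\nu_t}\Big)^2\Big)=4\operatorname{Var}_{\nu_t}f\le J .
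$$

Choose $K\ge1$ such that $D-K\le d_k(P)\le D$ for all $P$. By Step 1, $D-\alpha\le K\sqrt J+o(1)$. Since $0\le D-\alpha\le K$, it follows that

$$
J\ge\frac{(D-\alpha)^2}{K^2}-o(1). \tag{19}
$$

*Step 3: entropy production.* In the spirit of Nash (1958), we combine the entropy with the second moment. Put

$$
S(t)=\int q_t\log\frac{m_t}{q_t}=-\int q_t\log\frac{q_t}m-\frac{\mathbb EV(X(t))}{2t},\qquad G=\nabla\log\frac{q_t}m .
$$

The drift of $X$ is bounded together with all its derivatives. Hence $q_t$ is smooth and positive with Gaussian tails, and the standard identities

$$
\frac d{dt}\int q_t\log\frac{q_t}m=-\mathbb E|G|^2,\qquad\mathbb E\mathcal Lf=-\mathbb E[\nabla f\cdot G]
$$

hold, the second for $f=V$ and $f=W_t$. All functions under $\mathbb E$ are evaluated at $X(t)$. Since $\nabla V=x$ and $J=2t\,\mathbb E|G+x/(2t)|^2$,

$$
\frac{dS}{d\Lambda}=2t\frac{dS}{dt}=2t\,\mathbb E|G|^2-\mathbb E\mathcal LV+\frac{\mathbb EV}t=J+\mathbb E\mathcal LV .
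$$

By (4), $\mathbb E|X(t)|^2\le Ct$. The gradient bound in Theorem 1 then gives

$$
|\mathbb E\mathcal LW_t|\le\frac{C\sqrt t}\Lambda\,\mathbb E|G|\le\frac C\Lambda(\sqrt J+1)\le\frac J2+\frac C\Lambda .
$$

The generator bound in Theorem 1 therefore gives $\mathbb E\mathcal LV\ge\alpha-J/2-o(1)$. Together with (19), this yields

$$
\frac{dS}{d\Lambda}\ge\psi(\alpha)-o(1),\qquad\psi(\alpha)=\alpha+\frac{(D-\alpha)^2}{2K^2}.
$$

The function $\psi$ is increasing on $[D-K,D]$. Let $\alpha_*=\liminf_{t\to\infty}\alpha(t)$. Integrating the last inequality and using (18), we obtain

$$
\psi(\alpha_*)\le\liminf_{t\to\infty}\frac S\Lambda\le\alpha_* .
$$

This forces $\alpha_*=D$, so $\alpha(t)\to D$.

*Step 4: the limit process.* Fix $t>0$. By scaling, $D-\Phi^\gamma(t)$ has the law of the logarithmic average of

$$
D-d_k\big(P_R(X(t/\gamma))\big)\ge0
$$

over $1\le R\le\gamma^{-1/4}$. For small $\gamma$, this range lies in $[1,\sqrt{t/\gamma}]$ and has at least a third of its logarithmic length. Hence

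$$
\mathbb E|D-\Phi^\gamma(t)|\le3\big(D-\alpha(t/\gamma)\big)\to0.
$$

Apply Itô's formula to $V-W$, now with $r=\gamma^{1/4}$. Theorem 1 and bounded convergence give

$$
V^\gamma(t)=Dt+M(t)+\varepsilon^\gamma(t),\qquad\mathbb E\sup_{t\le t_1}|\varepsilon^\gamma(t)|\to0,
$$

where $d\langle M\rangle=4V^\gamma dt$. The moment bounds in the proof of Lemma 1 give uniform integrability. So for every limit $\mathsf V$, the process $\mathsf V(t)-Dt$ is a continuous martingale with quadratic variation $4\int_0^t\mathsf V\,ds$. This martingale problem characterizes the squared Bessel process of dimension $D$, and tightness completes the proof. ∎

We return to the adaptive protocol.

**Theorem 5.** *Let $\lambda,\rho\ge0$. If $b<b_*$ and $V_0=0$, then every ideal disagreement leaves zero with positive probability. If also $b>0$, it leaves zero immediately, almost surely. Consequently, protocol (2) achieves finite-time consensus in the sense of Definition 1 if and only if*

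$$
b\operatorname{str}(\mathscr G)\ge\frac{N\sigma^2}2 .
$$

*Proof.* Let $\tau$ be the first time that $V^\gamma=1$. Put $F_t(v)=\min\{1,\sup_{s\le t}v(s)\}$, which is a bounded continuous functional on nonnegative paths. By (5), $\theta_i+\theta_j\le Ct$ up to time $\tau$.

Suppose $b>0$. Choose $t_0>0$, independent of $\gamma$, such that the gains equal $ba_{ij}$ up to time $t_0\wedge\tau$. By pathwise uniqueness, for $t\le t_0$ the variable $F_t(V^\gamma)$ is the same as for the constant gains $ba_{ij}$. A partition attaining the strength has positive deficiency for these gains, so $D>0$. By Theorem 4, $F_t(\mathsf V)>0$ almost surely for every $t\in(0,t_0]$.

Suppose $b=0$. By (4), there are $t_0,c>0$ such that $\mathcal L_kV\ge c$ up to time $t_0\wedge\tau$. With $F=F_{t_0}(V^\gamma)$,

$$
\mathbb EF\ge\mathbb EV^\gamma(t_0\wedge\tau)\ge ct_0\,\mathbb P(\tau>t_0)\ge ct_0(1-\mathbb EF).
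$$

Hence $\mathbb EF_{t_0}(\mathsf V)\ge ct_0/(1+ct_0)>0$.

In both cases $T=0$ but consensus is not kept. Theorem 2 gives the other direction. ∎

**Remark 4.** The results of this section can be read as follows.

- If $i$ and $j$ share a block in every maximizer of (16), then in Theorem 4, $\mathbb P(r_{ij}(t)>n\gamma^{1/4})\to0$ for each $t>0$. Indeed, on this event $D-\Phi^\gamma(t)$ is bounded below by a positive constant.
- The argument for $b=0$ applies to any pair force of magnitude $\phi(r)$ with $r\phi(r)\to0$ as $r\to0$, uniformly in $\gamma$. This covers linear, sign and positive-power couplings with fixed gains. None of them keeps consensus under additive noise.

## 7. Illustrative examples

The values below are computed from the theorems; no simulation is involved.

**Example 1.** The six-agent network of Chen et al. (2021) has unit weights. It consists of the triangle $\{1,2,5\}$ and the bridges $16$, $23$ and $34$. Take $N=1$ and $\sigma^2=2$. Then $\operatorname{str}(\mathscr G)=1$ and $b_*=1$.

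A maximizer of (16) has connected blocks, so the triangle and the bridges contribute separately. For constant gains $b$,

$$
D=(2-3b)^++3(1-b)^+=
\begin{cases}
5-6b,&0\le b\le2/3,\\
3-3b,&2/3\le b\le1,\\
0,&b\ge1.
\end{cases}
$$

Setting $\gamma=0$ in (4) and counting every edge would give the drift $5-6b$ and the incorrect threshold $5/6$. In fact, for $2/3<b<1$ and a start at consensus, the triangle stays together and its surplus gain does not help the bridges.

For the adaptive protocol, take $b=1$, $\lambda=2$ and $\rho=144$. A connected unit-weight graph on six nodes has $\lambda_2\ge2-\sqrt3>1/4$ (Fiedler, 1973). Thus $\omega>12$ and $\mu>6$, and (12) gives $\mathbb ET\le\pi+2/3$ from every initial state.

**Example 2.** With unit weights, a tree has strength $1$, a cycle has strength $n/(n-1)$, and a complete graph has strength $n/2$. Their critical floors are, respectively,

$$
\frac{N\sigma^2}2,\qquad\frac{N\sigma^2(n-1)}{2n},\qquad\frac{N\sigma^2}n .
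$$

A path and a star thus have the same threshold, although their algebraic connectivities differ by a factor of order $n^2$. On the complete graph with equal gains, only the finest and coarsest partitions matter in (16), and for $N=2$ the known Keller–Segel threshold is recovered. Two equal cliques joined by one edge have the threshold of a tree, which counting edges would underestimate by a factor of order $n$.

## 8. Conclusions

In the limit of vanishing regularization, the singularity of the reciprocal protocol can hold a connected undirected network in exact consensus against additive white noise. It does so precisely when the gain floor times the strength of the graph is at least $N\sigma^2/2$. With sufficiently fast adaptation, the mean consensus time is then bounded independently of the initial state. Several questions are not settled here:

- whether the full state vector, and not only the disagreement, has a limit as $\gamma\to0$ on every graph;
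- the long-time behaviour below the threshold, including whether gains without leakage eventually restore consensus after it has been lost;
- the best dependence of the mean consensus time on the graph.
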